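# Repeated loss and recovery of almost global stability in a grid-connected synchronous generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fourth order model of a synchronous generator (SG) with constant field current and frequency droop, connected to an infinite bus. Natarajan and Weiss gave an explicit sufficient condition for this model to synchronize from almost every initial state. We construct two families of examples that limit how far such conditions can be sharpened.

First, for every $N$ there is an SG with $2N$ successive intervals of droop values, all at the same operating point, on which it alternately synchronizes from almost every initial state and has an attracting pole slipping cycle. Its normalized load and excitation can be placed in any prescribed open subintervals of $(0,1)$ and $(0,\infty)$. Its inertia is large and its stator resistance is small.

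Second, at small load and excitation there is an arc, ending at an interior point of the parameter set, along which convergence of every trajectory alternates infinitely often with the presence of an attracting cycle. Consequently no sufficient condition definable in an o-minimal structure can also be necessary. This covers all conditions built from polynomial inequalities, exponentials, logarithms, trigonometric functions of bounded arguments and quantifiers over real variables. Our main tool is a nearly one-dimensional return map which governs every non-convergent trajectory of these examples.

**Key words.** synchronous machine, infinite bus, almost global asymptotic stability, frequency droop, saddle-focus loop, o-minimal structure.

**AMS classification.** 34D23, 37C29, 93D20, 03C64.

## 1. Introduction

The classical model of a synchronous generator (SG) on a strong grid is a damped pendulum with constant torque. Its global behavior has been understood since Tricomi [20]: above one critical value of the damping almost every trajectory synchronizes, and below it there is an attracting motion in which the rotor keeps slipping poles. This model neglects the dynamics of the stator currents. We ask: *when these dynamics are retained, is almost global stability still decided by a critical damping, and can it be characterized by an explicit test?*

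Natarajan and Weiss [13] studied the fourth order model that includes the stator currents. They reduced it to a pendulum equation with memory and obtained a sufficient condition of the form $\mathcal N(d)<d$ for all $d$ in an interval, with an elementary function $\mathcal N$. Their simulations indicated that the condition is conservative. Barabanov, Schiffer, Ortega and Efimov derived other sufficient conditions using cell structures [2] and input-to-state stability [15]. Recent work on this machine model concerns local stability [8] and impedance loads [9]. To our knowledge, no obstruction to closing the gap between sufficient and necessary conditions has been proved. The question also bears on synchronverters, whose droop is a software parameter and for which more damping is the main route to the condition of [13].

We show that the answer to both parts of the question is negative. Two notions of stability occur in [13]. Its introduction requires convergence to the stable equilibrium from almost every initial state. Its Definition 3.3 also requires all the remaining trajectories to converge, and we call this the strict notion. Theorem 6.1 shows that stability in the first sense can be lost and regained arbitrarily many times as the droop increases at a fixed operating point. It also shows that the two notions differ. Theorem 6.2 and Corollary 7.1 show that neither notion has an exact test definable in an o-minimal structure, even on a compact set of parameters. The condition of [13] is a definable test.

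In Section 2 we write the SG as a pendulum coupled to a rapidly rotating stator mode. In Section 3 we follow Tricomi's homoclinic loop into the coupled system. When the stator mode decays slowly enough, this is a saddle-focus loop of the type studied by Shilnikov [16]. In Section 4 we prove that all non-convergent trajectories obey a return map close to
$$X\mapsto M+X^\sigma\cos(\nu\log X+\vartheta),$$
with estimates uniform in the grid frequency. In Section 5 we locate parameters at which a coefficient of the loop vanishes. The examples are constructed in Section 6 and applied to stability tests in Section 7.

The above map is the familiar local model of a saddle-focus loop [4, 5]. Reduction to an interval map near a loop with a vanishing coefficient is used, for real eigenvalues, in [6]. Rescaling to a quadratic map is standard near tangencies [14]. Proving that a stability problem has no algebraic solution goes back to Arnold [1], and Kozyakin [10] did so for desynchronized linear systems by exhibiting infinitely many alternations along a curve. What has to be added here is to realize these mechanisms with the few parameters of the SG and to control all its trajectories.

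## 2. Model of the SG and its equilibrium points

The model in [13, (2.9)] is
$$
\begin{aligned}
L_s\dot i_d&=-R_si_d+\omega L_si_q+V\sin\delta, & J\dot\omega&=mi_fi_q-D_p\omega+T_m,\\
L_s\dot i_q&=-\omega L_si_d-R_si_q-mi_f\omega+V\cos\delta, & \dot\delta&=\omega-\omega_g .
\end{aligned}\tag{2.1}
$$
Here $i_d,i_q$ are the stator currents, $\omega$ is the rotor speed and $\delta$ is the power angle, measured modulo $2\pi$. All parameters are positive, and $D_p$ is the damping (droop) constant. The torque at synchronous speed is $T_a=T_m-D_p\omega_g$. As in [13, Remark 6.6], we hold $T_a$ fixed when changing $D_p$, so that the equilibrium points do not move.

Following [13], put $p=R_s/L_s$, $\phi=\arg(p+j\omega_g)$, where $j^2=-1$, and
$$
i_v=\frac{V}{L_s|p+j\omega_g|},\qquad \rho=\sqrt{\frac{J}{mi_fi_v}},\qquad V_r=\frac{mi_f}{L_si_v},
$$
$$
\alpha=\frac{D_p}{\sqrt{mi_fi_vJ}},\qquad \beta=\frac{T_a}{mi_fi_v}-\frac{V_r\,p\,\omega_g}{p^2+\omega_g^2}.
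$$
We call $\beta$ the normalized load and $V_r$ the normalized excitation. We also put
$$s=r+j\Omega=\rho(p+j\omega_g),\qquad h=V_r\,r/s. \tag{2.2}$$
Define $\psi$ and $\zeta\in\mathbb C$ by
$$
\psi=\delta+\phi+\frac{3\pi}2,\qquad i_d+ji_q=i_ve^{-j\psi}-\frac{j\,mi_f\,(\omega_g+p\zeta e^{-j\psi})}{L_s(p+j\omega_g)} . \tag{2.3}
$$
Measure time in units of $\rho$ and denote the new time again by $t$. Substitution turns (2.1) into
$$
\psi''+\alpha\psi'+\sin\psi=\beta-\operatorname{Re}(h\zeta e^{-j\psi}),\qquad \zeta'=-s\zeta+\psi'e^{j\psi}. \tag{2.4}
$$

Let $\mathcal P$ be the open set of all $(\alpha,\beta,V_r,r,\Omega)$ with positive entries and $\beta<1$. Every point of $\mathcal P$ comes from an SG, for instance
$$
J=mi_f=1,\quad L_s=\frac1{V_r},\quad R_s=\frac r{V_r},\quad V=\frac{|s|}{V_r},\quad \omega_g=\Omega,\quad D_p=\alpha,\quad T_a=\beta+\frac{V_rr\Omega}{|s|^2}. \tag{2.5}
$$
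There are two equilibrium points, both with $\psi'=\zeta=0$. We call $\psi=\arcsin\beta$ the *operating point* and $\psi=\pi-\arcsin\beta$ the *saddle*. In all our examples both are hyperbolic.

**Definition 2.1.** The SG is *almost globally asymptotically stable* (aGAS) if the operating point is locally exponentially stable and attracts almost every initial state. It is *strictly aGAS* if, in addition, every trajectory converges to an equilibrium point. A *slipping cycle* is a periodic trajectory along which $\delta$ gains a positive multiple of $2\pi$ in each period. It is *attracting* if it is orbitally exponentially stable.

An attracting cycle has an open basin, so it excludes both kinds of stability.

## 3. A homoclinic loop of the SG model

For $h=0$ the first equation in (2.4) is the pendulum equation
$$\psi''+\alpha\psi'+\sin\psi=\beta. \tag{3.1}$$
The following result is classical, see [20] and [12, Ch. 3].

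**Theorem 3.1.** *For each $\beta\in(0,1)$ there is exactly one $\alpha=\alpha_0>0$ for which (3.1) has an increasing solution $\psi_0$ with $\psi_0(\pm\infty)=\pm\pi-\arcsin\beta$. The number $\alpha_0$ is strictly increasing in $\beta$.*

At $\alpha=\alpha_0$ the saddle of (3.1) has eigenvalues $\lambda_0>0$ and $-\lambda_0-\alpha_0$, where $\lambda_0(\lambda_0+\alpha_0)=\sqrt{1-\beta^2}$. Thus $\alpha_0/\lambda_0$ is strictly increasing in $\beta$. Define
$$K(s)=\int_{-\infty}^\infty e^{st}\psi_0'(t)e^{j\psi_0(t)}\,dt,\qquad -\lambda_0<\operatorname{Re}s<\lambda_0+\alpha_0. \tag{3.2}$$
This function is holomorphic, and it is not identically zero by uniqueness of Fourier transforms. Its zeros do not depend on the time origin of $\psi_0$.

Call $(\beta,r_0)$ *admissible* if $\lambda_0/2<r_0<\lambda_0$ and $\lambda_0,\alpha_0,r_0$ are linearly independent over $\mathbb Q$. In this section and the next we fix an admissible pair and a sequence $\Omega_n\ge1$, which may be constant or unbounded. We regard $h$ as a free complex parameter and study (2.4) for
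$$q=(\alpha-\alpha_0,\ s-r_0-j\Omega_n,\ h)\in Q,$$
where $Q$ is a small product neighborhood of zero. We may shrink $Q$ and pass to a subsequence. *Uniform* means independent of $n$ and $q$. Constants $C$ and $O(\cdot)$ bounds are uniform unless stated otherwise.

In terms of the variable $e^{j\Omega_nt}\zeta$, the number $\Omega_n$ enters (2.4) only through factors of modulus one. Hence the flow $\varphi_t$ is uniformly bounded in every $C^k$ norm, jointly in the state and $q$, for bounded states and times.

At $q=0$ the linearization at the saddle is block triangular. Its eigenvalues are uniformly separated and its spectral projections are uniformly bounded. These properties persist on $Q$. Write the eigenvalues as $\lambda,-\lambda',-z,-\bar z$, where $\lambda,\lambda',z$ are within $O(|q|)$ of $\lambda_0$, $\lambda_0+\alpha_0$, $r_0+j\Omega_n$.

Let $(\hat x,\hat y,\hat w)\in\mathbb R\times\mathbb R\times\mathbb C$ be corresponding linear coordinates centered at the saddle. We choose them analytic in $q$, with uniform bounds for the coordinate change, its inverse and their derivatives, and with $\partial\hat x/\partial\psi'=1$. The $\hat w$-plane consists of the vectors $\operatorname{Re}(\hat wv)$, where $v$ is an eigenvector for $-z$. In the variables $(\psi,\psi',\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ we take $v=v_0=(0,0,1,-j)$ when $h=0$. The linearized flow is
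$$\Phi_t(x,y,w)=(e^{\lambda t}x,\ e^{-\lambda't}y,\ e^{-zt}w).$$

We need Sternberg's linearization theorem with parameters, see [19, 7].

**Theorem 3.2.** *Consider a $C^\infty$ family of local diffeomorphisms fixing the origin, with finitely many parameters. Suppose that at one parameter value no multiplier has modulus one, and none is a product of two or more multipliers (repetitions allowed). Then for every finite $k$ the nearby maps are conjugate to their linear parts, by local diffeomorphisms that are jointly $C^k$ in the point and the parameters.*

**Lemma 3.3.** *After passing to a subsequence and shrinking $Q$, there are charts $H=(x,y,w)$ on a fixed neighborhood of the saddle in which the flow is $\Phi_t$. They agree with $(\hat x,\hat y,\hat w)$ to first order at the saddle. Both $H$ and $H^{-1}$ are uniformly bounded in $C^2$, jointly in the point and $q$.*

*Proof.* Let $g_n$ be the time-one map near the saddle, as a function of the state and $q$. A subsequence converges in $C^\infty$ to some $g_\infty$, and we may assume $\|g_n-g_\infty\|_{C^n}\le2^{-n^2}$. We place this sequence on a smooth curve, as in [11]. Take a smooth function $\chi$ supported in $(3/4,5/4)$ with $\chi(1)=1$. Then
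$$g_\infty+\sum_n\chi(2^n\tau)(g_n-g_\infty)$$
is a $C^\infty$ family in $(q,\tau)$ which equals $g_n$ at $\tau=2^{-n}$.

At $(q,\tau)=0$ the multipliers have moduli $e^{\lambda_0},e^{-\lambda_0-\alpha_0},e^{-r_0},e^{-r_0}$, so admissibility excludes resonances. Apply Theorem 3.2 with $k=3$ and normalize the derivative at the saddle. This gives uniformly $C^2$ maps $H_1$, with derivative $(\hat x,\hat y,\hat w)$, such that $H_1\varphi_1=\Phi_1H_1$.

Following [18], set $H=\int_0^1\Phi_{-t}H_1\varphi_t\,dt$. The integrand is 1-periodic in $t$, so $H\varphi_t=\Phi_tH$ locally. The map $H$ has the same derivative at the saddle as $H_1$ and is uniformly $C^2$. Hence it has a uniformly $C^2$ inverse on a fixed ball. ∎

Let $\Gamma$ be the trajectory with $H(\Gamma(t))=(e^{\lambda t},0,0)$ for very negative $t$. For $h=0$ and $\alpha=\alpha_0$ its angle is a translate of $\psi_0$ independent of $s$, and we use this translate in (3.2). Since $|\zeta|'\le-r|\zeta|+|\psi'|$, there is a uniform $T$ such that, for $q=0$, $\Gamma(t)$ lies well inside the chart whenever $|t|\ge T$.

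Let $\Sigma$ be the cross-section formed by the points $H^{-1}\Phi_{-T}(1,y,w)$ with $(y,w)$ small, and define
$$G=(G_1,G_2,G_3),\qquad G(y,w)=\Phi_{-T}H\varphi_{2T}H^{-1}\Phi_{-T}(1,y,w).$$
This map is uniformly $C^2$ in $(y,w,q)$. A trajectory starting on $\Sigma$ with $G_1=0$ converges to the saddle. If $G_1$ is small and positive, the trajectory returns to $\Sigma$ after one turn of $\psi$, at the point
$$y_+=G_1^{\lambda'/\lambda}G_2,\qquad w_+=G_1^{z/\lambda}G_3. \tag{3.3}$$
If $G_1$ is small and negative, it passes near $H^{-1}\Phi_{-T}(-1,0,0)$. Define $\mu\in\mathbb R$ and $a,b\in\mathbb C$ by
$$G_1=\mu+\operatorname{Re}(bw)+O(|y|+|w|^2),\qquad G_3=a+O(|y|+|w|). \tag{3.4}$$

**Lemma 3.4.** *After shrinking $Q$, the derivative $\partial\mu/\partial\alpha$ is negative and uniformly bounded away from zero. The set $\mu=0$ is a real analytic surface $\alpha=\alpha_H(s,h)$ with $\alpha_H(s,0)=\alpha_0$. On this surface $a$ and $b$ are real analytic and $|b|\le C|h|$. Moreover, for fixed $s$ and $h\to0$,*
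$$a=K(s)+O(|h|),\qquad b=-C_0\,h\,\overline{K(\alpha_0-\bar s)}+O(|h|^2), \tag{3.5}$$
*where $C_0>0$ depends only on $\beta$.*

*Proof.* Let $F$ be the vector field of (2.4). When $\mu=0$, let $\xi$ be the solution of the adjoint equation $\xi'=-\xi\,DF(\Gamma)$ that equals $e^{-\lambda t}dx$ for $t\ge T$. For $h=0$ and $\alpha=\alpha_0$ we have $\mu=0$ and
$$\xi=\xi^0=C_0e^{\alpha_0t}(-\psi_0'',\psi_0',0,0).$$
Melnikov's formula gives
$$\frac{\partial\mu}{\partial\alpha}=\int\xi^0\,\partial_\alpha F\,dt=-C_0\int e^{\alpha_0t}(\psi_0')^2dt<0.$$
This number is independent of $n$. The uniform $C^2$ bound now gives the first assertion and a function $\alpha_H$ with $|\alpha_H-\alpha_0|\le C|h|$. Local stable and unstable manifolds of analytic systems depend analytically on parameters. Since $\Gamma(T)$ crosses the stable manifold with nonzero speed as $\alpha$ varies, $\alpha_H$ is analytic.

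On the surface, $w(\Gamma(t))=ae^{-zt}$ for $t\ge T$. Also $\xi\Gamma'=0$, and hence for $t\le-T$
$$\xi(t)=\partial_yG_1(0,0)\,e^{\lambda't}dy+\operatorname{Re}(be^{zt}dw).$$
This yields formulas that do not involve the chart:
$$a=\lim_{t\to\infty}e^{zt}\hat w(\Gamma(t)),\qquad b=\lim_{t\to-\infty}e^{-zt}\xi(t)v. \tag{3.6}$$

Complexify the real parameters near a given point of the surface. Then $\Gamma(t)$ and $\xi(t)$ are holomorphic in them. Write $|\Gamma|$ for the distance to the saddle. The $t$-derivatives of the two expressions in (3.6) are $O(|e^{zt}||\Gamma|^2)$ and $O(|e^{-zt}||\xi||\Gamma|)$. Up to an arbitrarily small loss in the exponents, $|\Gamma|$ decays at rate $\operatorname{Re}z$ as $t\to\infty$ and at rate $\lambda$ as $t\to-\infty$. Likewise $|\xi|$ decays at rate $\operatorname{Re}z$ as $t\to-\infty$, because $\xi\Gamma'=0$. So the limits converge locally uniformly. They are therefore analytic and may be differentiated under the limit.

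For $h=0$, the difference $\hat w-\zeta$ along $\Gamma$ decays like $e^{-(\lambda_0+\alpha_0)t}$. Thus $a=\lim e^{st}\zeta(t)=K(s)$.

The function $\xi v_0$ satisfies $(\xi v_0)'=s\,\xi v_0+h\xi_2e^{-j\psi}$ and vanishes at $+\infty$. So, for fixed $t$,
$$e^{-zt}\xi(t)v=-C_0h\int_t^\infty e^{(\alpha_0-s)\tau}\psi_0'e^{-j\psi_0}d\tau+e^{-st}\xi^0(t)(v-v_0)+o(|h|).$$
Since $e^{-st}\xi^0(t)\to0$ as $t\to-\infty$, we obtain (3.5). Finally, $b$ is uniformly Lipschitz in $q$ and vanishes for $h=0$, $\alpha=\alpha_0$. This gives $|b|\le C|h|$ on the surface. ∎

## 4. A return map for pole slips

We first show that (3.3) accounts for all non-convergent trajectories.

**Lemma 4.1.** *For every small $d>0$, the set $Q$ can be shrunk so that the following holds. The operating point is locally exponentially stable. Every trajectory that does not converge to an equilibrium point eventually meets $\Sigma$ in an infinite sequence $(y_k,w_k)$ which obeys (3.3) and satisfies $0<G_1(y_k,w_k)\le d$.*

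*Proof.* The derivative of $|\zeta|^2$ does not involve $\Omega$. Differentiating $(\psi')^2+\frac14\alpha_0r_0|\zeta|^2$ shows that, for small $Q$, all trajectories eventually stay in a fixed compact set. Similarly, add a small multiple of $|\zeta|^2$ to a quadratic Lyapunov function of the linearized pendulum. The sum shows that the operating point is exponentially stable and attracts a fixed ball.

Equation (3.1) with $\alpha=\alpha_0$ has no periodic orbit on the cylinder. Such an orbit would bound an invariant disc, or together with the loop an invariant annulus, whereas the flow contracts area. By the Poincaré–Bendixson theorem, every solution therefore spends arbitrarily long time intervals arbitrarily close to an equilibrium. For a given length and closeness, the waiting time is bounded on compact sets of initial states.

On bounded time intervals, the components $(\psi,\psi')$ of (2.4) follow this pendulum with error $O(|q|)$. Also $|\zeta|'\le-r|\zeta|+|\psi'|$. Hence, for small $Q$, every trajectory comes as close as we wish to the operating point or the saddle.

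The unstable separatrix of the pendulum along which $\psi$ initially decreases tends to the operating point, because the energy $(\psi')^2/2-\cos\psi-\beta\psi$ decreases and $\beta>0$. The same comparison shows that a fixed neighborhood of $H^{-1}\Phi_{-T}(-1,0,0)$ is attracted to the operating point.

So a non-convergent trajectory passes close to the saddle with $x>0$ and reaches $\Sigma$ with $|G_1|\le d$. There it must have $G_1>0$. At the next crossing, (3.3) and (3.4) give
$$|G_1|\le|\mu|+C\big(|b|+d^{\lambda'/\lambda}+d^{2\operatorname{Re}z/\lambda}\big).$$
Both exponents exceed one, and $\mu,b=O(|q|)$. The right side is thus at most $d$ if first $d$ and then $Q$ are chosen small. Induction completes the proof. ∎

Write $z/\lambda=\sigma+j\nu$. Fix $\gamma>0$ with
$$2\gamma<\alpha_0/\lambda_0,\qquad \gamma<2r_0/\lambda_0-1. \tag{4.1}$$
Shrink $Q$ so that $\lambda'/\lambda>1+2\gamma$ and $2\sigma>1+\gamma$, and so that $1-\sigma$ and $\nu$ are bounded away from zero.

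Take a point of the surface $\mu=0$ with $ab\neq0$. From now on $a,b,\sigma,\nu$ denote the values at this point. Put
$$\varepsilon=|ab|^{1/(1-\sigma)},\qquad \vartheta=\arg(ab)+\nu\log\varepsilon. \tag{4.2}$$
Given $M\in[-1,1]$, change $\alpha$ alone so that $\mu=\varepsilon M$. By Lemma 3.4, for small $\varepsilon$ this determines $\alpha=\alpha_H+O(\varepsilon)$ as a strictly decreasing function of $M$. Define
$$f(X)=M+X^\sigma\cos(\nu\log X+\vartheta). \tag{4.3}$$

**Proposition 4.2.** *There is a uniform $L\ge2$ such that, if $\nu^2\varepsilon^\gamma$ is small enough, a part of $\Sigma$ has coordinates $(X,Z)\in\mathbb R\times\mathbb R^2$ with the following properties.*

(a) *For every non-convergent trajectory, the crossings in Lemma 4.1 satisfy $0<X_k\le L$ and $|Z_k|\le L$ for all large $k$.*

(b) *On the set $0<X\le L$, $|Z|\le L$, the return map is*
$$X_+=f(X)+O(\nu^2\varepsilon^\gamma),\qquad Z_+=\big(X^\sigma\sin(\nu\log X+\vartheta),\,0\big)+O(\nu^2\varepsilon^\gamma). \tag{4.4}$$
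*The error bounds also hold for first derivatives when $X$ is bounded away from zero.*

*Proof.* Put $W=bw/\varepsilon$, $Y=y/\varepsilon^{1+\gamma}$, $X=G_1/\varepsilon$ and $Z=(\operatorname{Im}W,Y)$. Since $a$ and $b$ are bounded, each has modulus at least $\varepsilon^{1-\sigma}/C$. Hence
$$\frac{\varepsilon}{|a|}+\frac{\varepsilon}{|b|}\le C\varepsilon^\sigma,\qquad \frac{\varepsilon}{|b|^2}\le C\varepsilon^{2\sigma-1},\qquad \frac{\varepsilon}{|ab|}=\varepsilon^\sigma .$$
The change in $\alpha$ alters the coefficients $a,b$ in (3.4) by $O(\varepsilon)$. Taylor's formula therefore gives, in $C^1$ on any fixed ball of $(W,Y)$,
$$X=M+\operatorname{Re}W+O(\varepsilon^\gamma),\qquad G_3/a=1+O(\varepsilon^\sigma),\qquad G_2=O(1). \tag{4.5}$$
In particular $(X,Z)$ are coordinates. The change in $\alpha$ alters $z/\lambda$ by $O(\nu\varepsilon)$ and its real part by $O(\varepsilon)$. So (3.3) and (4.2) give
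$$W_+=e^{j\vartheta}X^{\sigma+j\nu}\,(\varepsilon X)^{O(\nu\varepsilon)}\,\frac{G_3}{a},\qquad Y_+=\varepsilon^{\lambda'/\lambda-1-\gamma}X^{\lambda'/\lambda}G_2 .$$
Together with (4.5), this proves (b) for any fixed $L$.

For (a), let $\bar y=\limsup|y_k|$, $\bar w=\limsup|w_k|$ and $\bar x=\max\{\varepsilon,\limsup G_1(y_k,w_k)\}\le d$. From (3.3) and (3.4),
$$\bar y\le C\bar x^{1+2\gamma},\qquad \bar w\le C\bar x^\sigma(|a|+\varepsilon+\bar y+\bar w),\qquad \bar x\le C\varepsilon+|b|\bar w+C(\bar y+\bar w^2).$$
Choose $d$ in Lemma 4.1 small in terms of these uniform constants. Then $\bar w\le C\bar x^\sigma(|a|+\bar x)$, and so
$$\bar x\le C\varepsilon^{1-\sigma}\bar x^\sigma+C\bar x^{1+\gamma}.$$
The last term is at most $\bar x/2$. Thus $\bar x\le C\varepsilon$, which gives $|b|\bar w\le C\varepsilon$ and $\bar y\le C\varepsilon^{1+2\gamma}$. This proves (a). ∎

**Lemma 4.3.** *Fix $X_{\min}>0$ and $k<1$. Suppose that $|f'|\le k$ on a compact interval $I\subset[X_{\min},L]$, and that the distance from $f(I)$ to the complement of $I$ exceeds the error bound in (4.4). If $\nu^3\varepsilon^\gamma$ is small enough, then there is an attracting slipping cycle.*

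*Proof.* The return map sends $I\times\{|Z|\le L\}$ into itself, and $|\partial Z_+/\partial X|=O(\nu)$ there. By (4.4) it is a contraction in the norm $\max\{|X|,|Z|/(C\nu)\}$ for a large $C$. Its fixed point gives the cycle. ∎

## 5. A zero of the Laplace transform of the pendulum loop

Our second example needs an SG for which $b=0$ although $h\ne0$. In view of (3.5), we look for zeros of $K$.

**Lemma 5.1.** *The functions $\alpha_0$ and $\lambda_0$ extend analytically to $\beta=0$, with values $0$ and $1$. Normalize $\psi_0(0)=0$. For small $\beta$ and $|\operatorname{Re}s|\le0.7$, the function $K$ is analytic in $(s,\beta)$. For large $\operatorname{Im}s$ it satisfies*
$$K(s)=\frac{8\pi s^2e^{3\pi js/2}}{1-e^{2\pi js}}-\frac{4\pi j\beta\,e^{\pi js/2}}{s^4}\big(1+O(|s|^{-2})\big)+O(\beta^2), \tag{5.1}$$
*with constants independent of $s$ and $\beta$.*

*Proof.* Let $\operatorname{gd}t=\int_0^t\operatorname{sech}\tau\,d\tau$. For $\alpha=\beta=0$ the loop is $\Psi=2\operatorname{gd}$. Seek a solution $\Psi-\arcsin\beta+\tilde\psi$ of (3.1) that vanishes at $t=0$, with $\tilde\psi,\tilde\psi',\tilde\psi''$ bounded by a multiple of $e^{-3|t|/4}$. This is an analytic equation between the corresponding weighted Banach spaces. Its linearization is
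$$(\tilde\psi,\alpha)\mapsto\big(\tilde\psi''+\tilde\psi\cos\Psi+\alpha\Psi',\ \tilde\psi(0)\big).$$
The operator $\tilde\psi\mapsto\tilde\psi''+\tilde\psi\cos\Psi$ has kernel spanned by $\Psi'$, and its range consists of the functions orthogonal to $\Psi'$. So the linearization is invertible.

The analytic implicit function theorem and Theorem 3.1 give the assertions about analyticity. They also give $\alpha_0=\pi\beta/4+O(\beta^2)$ and $\psi_0=\Psi+\beta\Psi_1+O(\beta^2)$. Variation of constants yields
$$\Psi_1(t)=\operatorname{sech}t\int_0^t\cosh^2\tau\,\Big(\operatorname{gd}\tau-\frac\pi2\tanh\tau\Big)d\tau .$$
Put
$$E_0=e^{j\Psi}=\frac{1+j\sinh t}{1-j\sinh t},\qquad E_1=jE_0\Psi_1,\qquad K_i(s)=-j\int_{-\infty}^\infty e^{st}E_i'(t)\,dt .$$
Then $(e^{j\psi_0})'=E_0'+\beta E_1'+O(\beta^2e^{-3|t|/4})$. Hence $K=K_0+\beta K_1+O(\beta^2)$ throughout the strip.

The function $E_0$ has period $2\pi j$. Its only pole in a period strip is at $3\pi j/2$, with principal part $-4(t-3\pi j/2)^{-2}$. The residue theorem shows that $K_0$ is the first term of (5.1).

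The function $E_1$ continues analytically to $0\le\operatorname{Im}t\le\pi$, slit along $[\pi j/2,\pi j]$. Its derivative is bounded near $\pi j/2$, where $E_0$ has a double zero, and is $O(|t|e^{-|\operatorname{Re}t|})$ at infinity. The value of $\operatorname{gd}$ on the right of the slit exceeds that on the left by $2\pi$. So the corresponding jump of $E_1$ at $t=j(\pi/2+\theta)$ is
$$\mathcal J(\theta)=2\pi jE_0(t)\operatorname{sech}t\int_{\pi j/2}^t\cosh^2\tau\,d\tau=\pi\tan^2\frac\theta2\;\frac{\theta-\sin\theta\cos\theta}{\sin\theta}=\frac\pi6\theta^4+O(\theta^6).$$
Moving the contour up to $\operatorname{Im}t=\pi$ and around the slit gives
$$K_1(s)=-je^{\pi js/2}\int_0^{\pi/2}e^{js\theta}\mathcal J'(\theta)\,d\theta+O(e^{-\pi\operatorname{Im}s}).$$
The integral equals $4\pi s^{-4}+O(|s|^{-6})$, which proves (5.1). ∎

**Proposition 5.2.** *There is an admissible pair $(\beta,r_0)$ with $r_0<2\lambda_0/3$, and a number $s_0=r_0+j\Omega_0$ with $\Omega_0\ge1$, such that $K(s_0)\ne0$ and $\alpha_0-\bar s_0$ is a simple zero of $K$.*

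*Proof.* For small $\beta>0$ let $\Lambda$ be the large solution of $\beta=2\Lambda^6e^{-\pi\Lambda}$. Write $s=-\frac12+j\Lambda+u$. For bounded $u$ with $|\operatorname{Re}s|\le0.7$, formula (5.1) becomes
$$\frac{s^4e^{-\pi js/2}}{4\pi j\beta}K(s)=\Big(1+\frac{j(1/2-u)}{\Lambda}\Big)^6e^{\pi ju}-1+O(\Lambda^{-2}). \tag{5.2}$$
The term $O(\beta^2)$ contributes only $O(\Lambda^{10}e^{-\pi\Lambda/2})$ here. By Rouché's theorem there is exactly one zero in $|u|<1/10$, and it is simple. Taking logarithms locates it at $u=-3/(\pi\Lambda)+O(\Lambda^{-2})$.

Define $s_0$ so that $\alpha_0-\bar s_0$ is this zero. Then $\Omega_0=\Lambda+o(1)$ and
$$r_0=\frac12+\frac3{\pi\Lambda}+O(\Lambda^{-2}). \tag{5.3}$$
Since $\lambda_0=1+O(\beta)$, we have $1/2<r_0/\lambda_0<2/3$ for small $\beta$. At $s=s_0$ the right side of (5.2) tends to $-2$, so $K(s_0)\ne0$.

The zero is simple, so $r_0$ is analytic in small $\beta>0$. A nontrivial integer relation $k_1\lambda_0+k_2\alpha_0+k_3r_0=0$ therefore holds either identically or for at most countably many $\beta$. An identity with $k_3\neq0$ would give $r_0=\frac12+O(\beta)$, contradicting (5.3). An identity with $k_3=0$ is impossible because $\alpha_0/\lambda_0$ is not constant. So the pair is admissible for all but countably many small $\beta$. ∎

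## 6. Loss and recovery of stability

We can now prove the two main results. Both use the concave function $g(X)=X^\sigma-X$. It attains its maximum $g_*\in(0,1)$ at $X_*=\sigma^{1/(1-\sigma)}$, and $g''(X_*)=-(1-\sigma)/X_*$. By (4.3),
$$f(X)-X=M+g(X)-X^\sigma\big(1-\cos(\nu\log X+\vartheta)\big). \tag{6.1}$$

**Theorem 6.1.** *Let $N\in\mathbb N$, and let $\mathcal B\subset(0,1)$ and $\mathcal V\subset(0,\infty)$ be nonempty open intervals. There exist positive $R_s,L_s,mi_f,V,\omega_g,J,T_a$ with $\beta\in\mathcal B$ and $V_r\in\mathcal V$, and disjoint nondegenerate intervals $\mathcal D_1<\mathcal D_2<\dots<\mathcal D_{2N}$ in $(0,\infty)$, such that the following holds for (2.1) with $D_p\in\mathcal D_k$ and $T_m=T_a+D_p\omega_g$.*

(a) *If $k$ is odd, the SG is aGAS. It also has infinitely many slipping cycles, so it is not strictly aGAS.*

(b) *If $k$ is even, the SG has an attracting slipping cycle, so it is not aGAS. Its operating point is still locally exponentially stable.*

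*Proof.* **Step 1: choice of the machine.** Choose $\beta\in\mathcal B$ with $\alpha_0/\lambda_0$ irrational, and put $\gamma=\min\{\alpha_0/(3\lambda_0),1/2\}$. Choose $r_0$ so that $(\beta,r_0)$ is admissible and $\sigma_0=r_0/\lambda_0>1-\gamma/4$. Then (4.1) holds. Since the zeros of $K$ are isolated, we can choose $\Omega_n\to\infty$ such that $s_n=r_0+j\Omega_n$ satisfies $K(s_n)K(\alpha_0-\bar s_n)\ne0$.

We may assume that $\mathcal V$ is bounded. For large $n$, Lemma 3.4 applies with $s=s_n$ and $h=V_rr_0/s_n$ for all $V_r\in[0,\sup\mathcal V]$. On the surface $\mu=0$ the product $ab$ is analytic in $V_r$, and by (3.5) its derivative at $V_r=0$ is nonzero. So for each large $n$ we can choose $V_r\in\mathcal V$ with $ab\ne0$.

As $n\to\infty$ we have $\sigma\to\sigma_0$, $\nu/\Omega_n\to1/\lambda_0$ and $|ab|\le C/\Omega_n$. Since $\gamma/(1-\sigma_0)>4$, it follows that $\nu^4\varepsilon^\gamma\to0$. Thus the errors in (4.4) are $o(\nu^{-2})$.

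**Step 2: a row of quadratic maps.** The cosine in (6.1) equals one at the points
$$P_i=X_*e^{2\pi(i+\theta)/\nu},\qquad i\in\mathbb Z,$$
for some $\theta\in[0,1)$. Pass to a subsequence with $\theta\to\theta_0$. Put $\ell=2\sigma X_*/\nu^2$ and write
$$M=-g_*+\ell\big(\tau+\tfrac14\big),\qquad X=P_i+\ell\big(u+\tfrac12\big),\qquad \tau_i=\frac{\pi^2(1-\sigma_0)}{\sigma_0}(i+\theta_0)^2 .$$
For bounded $i,u,\tau$, Taylor's formula gives $g_*-g(X)=\ell(\tau_i+o(1))$. The term subtracted in (6.1) equals $\ell((u+\frac12)^2+o(1))$. Also $f'(X)=-2u+o(1)$. In the coordinate $u$, the map $f$ therefore converges in $C^1$ on bounded sets to
$$u\mapsto\tau-\tau_i-u^2. \tag{6.2}$$

If $\tau\in[\tau_i,\tau_i+\frac1{16}]$, then (6.2) maps $[-\frac14,\frac14]$ into $[-\frac1{16},\frac1{16}]$ with slope at most $\frac12$ in modulus. For large $n$, Lemma 4.3 gives an attracting slipping cycle.

Call $\tau$ *good* if $\tau-\tau_i\notin[-1,6]$ for all $i$, and $\tau-\tau_i>6$ for some $i$. The good values form an open set. This set is unbounded, because only $O(\sqrt R)$ of the $\tau_i$ lie below $R$. So we can choose $2N$ disjoint nondegenerate compact intervals of $\tau$, in decreasing order, such that the odd ones consist of good values and the even ones have the form $[\tau_i,\tau_i+\frac1{16}]$.

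Since $\alpha$ decreases with $M$, these intervals correspond through (2.5) to intervals $\mathcal D_1<\dots<\mathcal D_{2N}$. It remains to prove (a) for good $\tau$ and large $n$. The estimates below are uniform on compact sets of good values, so one $n$ serves for all the intervals.

**Step 3: confinement.** Let $(X_k,Z_k)$ be the crossings of a non-convergent trajectory, with $k$ so large that Proposition 4.2(a) applies. If $f(X)-X\ge-\ell$, then (6.1) shows that both $g_*-g(X)$ and $X^\sigma(1-\cos(\nu\log X+\vartheta))$ are $O(\nu^{-2})$. The first bound gives $X-X_*=O(\nu^{-1})$. The second then places $X$ within $O(\nu^{-2})$ of some $P_i$. So $X$ lies in one of the cells
$$\{P_i+\ell(u+\tfrac12):|u|\le R\},\qquad |i|\le R,$$
where $R$ is independent of $n$.

Outside the cells $X_{k+1}\le X_k-\ell/2$, so the positive sequence $X_k$ visits the cells infinitely often. Everywhere $X_{k+1}\le X_k+(\tau+1)\ell$. The gaps between cells have length of order $1/\nu$, which is much larger than $\ell$. Hence a sequence that is once below a cell can never reach that cell. It follows that, for one fixed $i$ and all large $k$,
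$$-R\le u_k\le R+\tau+1,\qquad u_{k+1}=\Delta-u_k^2+o(1),\qquad \Delta=\tau-\tau_i .$$
Here $o(1)$ refers to $n\to\infty$ and is independent of the trajectory.

If $\Delta<-1$, then $u_{k+1}-u_k\le-\frac34+o(1)$, which is impossible. So $\Delta>6$. Let $u_*>3$ be the positive root of $u^2-u=\Delta$. Then $\Delta-u_*=u_*^2-2u_*>3$, and we can fix $u^*>u_*$ with $\Delta-u^*>3$.

The number $U=\limsup|u_k|$ satisfies $U^2\le\Delta+U+o(1)$, so $U<u^*$. Eventually, therefore, $u_k^2=\Delta-u_{k+1}+o(1)>3$. Thus $u_k$ eventually stays in the union of
$$I_+=[\sqrt3,u^*]\qquad\text{and}\qquad I_-=[-u^*,-\sqrt3].$$

**Step 4: the remaining set is null.** Let $B_\pm$ be the boxes $u\in I_\pm$, $|Z|\le L$. Let $E$ be the closed set of points whose forward orbits stay in $B_+\cup B_-$. On these boxes $|f'|\ge2\sqrt3-o(1)$.

Suppose that two points of one box satisfy $|Z-\tilde Z|\le C\nu|X-\tilde X|$, with $C$ a large constant. By (4.4) their images satisfy the same inequality, and also $|X_+-\tilde X_+|\ge3|X-\tilde X|$. Now sort the points of $E$ on a line $Z=\text{const}$ by the first $k$ boxes they visit. This covers them by $2^k$ sets of diameter $O(3^{-k})$. By Fubini's theorem, $E$ has measure zero in $\Sigma$.

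By Step 3, every non-convergent trajectory meets one of finitely many such sets $E$. Since the flow is smooth, these trajectories fill a null set. The stable manifold of the saddle is also null. Hence the SG is aGAS.

**Step 5: periodic trajectories.** We have $\Delta-3>u^*$ and $\Delta-(u^*)^2<-u^*$. So, in the coordinate $u$, the restrictions $f_\pm$ of $f$ to $I_\pm$ map monotonically over a fixed neighborhood of $[-u^*,u^*]$. Write $X_+=f(X)+\mathcal E(X,Z)$. Given a cyclic sequence of signs, consider the map
$$X_k\mapsto f_{\pm}^{-1}\big(X_{k+1}-\mathcal E(X_k,Z_k)\big),\qquad Z_k\mapsto Z_+(X_{k-1},Z_{k-1}),$$
where the sign is the $k$-th one. It sends the corresponding product of boxes into itself. By Brouwer's theorem it has a fixed point, which is a periodic orbit with the given itinerary. This gives infinitely many slipping cycles. ∎

The next result applies to the strict notion as well.

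**Theorem 6.2.** *There exist a point $\mathbf p_*=(\alpha_*,\beta,V_r,r_*,\Omega_*)\in\mathcal P$, real numbers $\alpha_1,\alpha_2,\alpha_3$, an exponent $\kappa\in(2,3)$ and a sequence $\eta_k\downarrow0$ with the following property. On the arc*
$$\mathbf p(\eta)=\big(\alpha_*+\alpha_1\eta+\alpha_2\eta^2+\alpha_3\eta^\kappa,\ \beta,\ V_r,\ r_*,\ \Omega_*+\eta\big), \tag{6.3}$$
*the SG is strictly aGAS at $\eta_k$ for odd $k$, and has an attracting slipping cycle at $\eta_k$ for even $k$.*

*Proof.* Take $\beta$ and $s_0$ from Proposition 5.2, and apply Sections 3 and 4 with the constant sequence $\Omega_n=\Omega_0$. On the surface $\mu=0$, with $h=V_rr/s$, the function $b/V_r$ is analytic in $(r,\Omega,V_r)$. At $V_r=0$ it equals
$$-C_0\,\frac rs\,\overline{K(\alpha_0-\bar s)}.$$
This is a nonvanishing factor times a holomorphic function of $s$ with a simple zero at $s_0$. Its real Jacobian in $(r,\Omega)$ is therefore invertible at $s_0$. By the implicit function theorem, for a small $V_r>0$ there is a point $(r_*,\Omega_*)$ at which
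$$b=0,\qquad \partial b/\partial\Omega\ne0,\qquad a\ne0,\qquad \sigma=\sigma_*\in(\tfrac12,\tfrac23).$$

Fix this $V_r$, put $\kappa=1/(1-\sigma_*)$, and move along the surface with $r=r_*$ and $\Omega=\Omega_*+\eta$. Then $ab=c\eta+O(\eta^2)$ with $c\ne0$, while $\sigma=\sigma_*+O(\eta)$ and $\nu=\nu_*+O(\eta)$. By (4.2),
$$\varepsilon=|c\eta|^\kappa(1+o(1)).$$
A continuous branch of $\vartheta$ tends to $-\infty$ as $\eta\downarrow0$. So $\vartheta$ takes every value modulo $2\pi$ at arbitrarily small $\eta$.

We next choose $M$, using the limiting exponents $\sigma_*,\nu_*$. Let $\vartheta_1=\pi-\nu_*\log X_*$ and
$$g_1=\sup_{X>0}\big[X^{\sigma_*}\cos(\nu_*\log X+\vartheta_1)-X\big].$$
Then $0\le g_1<g_*$, since the cosine is $-1$ at the unique maximum point of $g$. Fix $M_0\in(-g_*,-g_1)$. Let $X_0\in(X_*,1)$ solve $g(X_0)=-M_0$, and put $\vartheta_2=-\nu_*\log X_0$.

Let $\alpha_*+\alpha_1\eta+\alpha_2\eta^2$ be the quadratic Taylor polynomial of $\alpha_H$ along our curve. Set $\alpha_3=M_0|c|^\kappa/(\partial\mu/\partial\alpha)$, with the derivative taken at $\eta=0$. Since $\kappa<3$, on the arc (6.3) we have $M=\mu/\varepsilon\to M_0$. The errors in (4.4) tend to zero.

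Suppose that $\eta$ is small and $\vartheta\equiv\vartheta_1$. The crossings of a non-convergent trajectory would eventually satisfy $X_{k+1}-X_k\le(M_0+g_1)/2<0$, contradicting $X_k>0$. So every trajectory converges. The stable manifold of the saddle is null, and hence the SG is strictly aGAS.

Suppose instead that $\vartheta\equiv\vartheta_2$. The limiting map fixes $X_0$, with derivative $\sigma_*X_0^{\sigma_*-1}\in(0,1)$. For small $\eta$, Lemma 4.3 gives an attracting slipping cycle. We choose the $\eta_k$ alternately from these two sets. ∎

## 7. Application to stability tests

A *structure* on the real field is a family of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members are called *definable*. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. We use two known facts. The structure $\mathbb R_{\rm an,exp}$, generated by the exponential function and the restrictions of analytic functions to compact boxes, is o-minimal [3]. Every o-minimal structure remains o-minimal when the exponential function is added [17].

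Routh–Hurwitz conditions, matrix inequalities of fixed size with algebraic entries, and rational frequency domain inequalities are definable in $\mathbb R_{\rm an,exp}$. So is the condition of [13, Theorem 6.3]. Indeed, the integrals defining $\mathcal N$ evaluate to expressions in exponentials and trigonometric functions of bounded arguments, and "for all $d$" is a quantifier over a real variable.

**Corollary 7.1.** *Let $\mathcal S\subset\mathcal P$ be definable in an o-minimal structure, and suppose that no SG in $\mathcal S$ has an attracting slipping cycle. Then every neighborhood of $\mathbf p_*$ contains a strictly aGAS machine that is not in $\mathcal S$. In particular, within any ball centered at $\mathbf p_*$, neither the aGAS parameters nor the strictly aGAS parameters form a definable set.*

*Proof.* After the exponential function is added, the arc (6.3) is definable. So the set of small $\eta>0$ with $\mathbf p(\eta)\in\mathcal S$ is a finite union of points and intervals. It omits $\eta_k$ for all even $k$, and hence it omits an interval $(0,\eta_0)$. This interval contains $\eta_k$ for all large odd $k$. ∎

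The formulas (2.5) are semialgebraic, so the same conclusion holds for tests stated in the physical parameters.

**Remark 7.2.** Theorem 6.1 gives two further limits, which do not involve definability. A sufficient condition that is preserved when $D_p$ increases at fixed $T_a$ must reject all of $\mathcal D_1,\mathcal D_3,\dots,\mathcal D_{2N-1}$, although the SG is aGAS there. Any method that proves convergence of every trajectory, as those of [13] and [2] do, must reject these intervals too.

**Remark 7.3.** The examples are asymptotic, and we have not computed numerical instances. In Theorem 6.1, $\rho\omega_g$ is large, $\rho p$ is slightly below $\lambda_0$, and the intervals $\mathcal D_k$ are very short. In Theorem 6.2, both $\beta$ and $V_r$ are small. Our results exclude exact criteria of the kinds described above, but they do not exclude tests with a small margin of conservatism. We do not know whether the strict notion is always preserved when $D_p$ increases at fixed $T_a$.

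## References

1. V. I. Arnold, Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations, *Funct. Anal. Appl.* 4 (1970).
2. N. Barabanov, J. Schiffer, R. Ortega and D. Efimov, Conditions for almost global attractivity of a synchronous generator connected to an infinite bus, *IEEE Trans. Automat. Control* 62 (2017), 4905–4916.
3. L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* 140 (1994).
4. P. Gaspard, R. Kapral and G. Nicolis, Bifurcation phenomena near homoclinic systems: a two-parameter analysis, *J. Stat. Phys.* 35 (1984).
5. P. Glendinning and C. Sparrow, Local and global behavior near homoclinic orbits, *J. Stat. Phys.* 35 (1984).
6. A. J. Homburg and B. Krauskopf, Resonant homoclinic flip bifurcations, *J. Dynam. Differential Equations* 12 (2000).
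7. Yu. S. Il'yashenko and S. Yu. Yakovenko, Finitely-smooth normal forms of local families of diffeomorphisms and vector fields, *Russian Math. Surveys* 46 (1991).
8. X. Jiang, Shifted dissipativity and rotor-angle feedback for orbital stability of power networks, arXiv:2604.25738 (2026).
9. M. Khodabakhshloo, E. L. Ratnam and I. R. Petersen, Equilibrium points and stability of synchronous machine systems, arXiv:2605.04788 (2026).
10. V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, *Autom. Remote Control* 51 (1990).
11. A. Kriegl and P. W. Michor, *The Convenient Setting of Global Analysis*, Amer. Math. Soc., 1997.
12. G. A. Leonov, D. V. Ponomarenko and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*, World Scientific, 1996.
13. V. Natarajan and G. Weiss, Almost global asymptotic stability of a grid-connected synchronous generator, *Math. Control Signals Systems* 30 (2018). Numbering follows arXiv:1610.04858.
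14. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*, Cambridge Univ. Press, 1993.
15. J. Schiffer, D. Efimov, R. Ortega and N. Barabanov, An input-to-state stability approach to verify almost global stability of a synchronous-machine-infinite-bus system, *Phil. Trans. R. Soc. A* 375 (2017).
16. L. P. Shilnikov, A case of the existence of a countable number of periodic motions, *Soviet Math. Dokl.* 6 (1965).
17. P. Speissegger, The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.* 508 (1999).
18. S. Sternberg, Local contractions and a theorem of Poincaré, *Amer. J. Math.* 79 (1957).
19. F. Takens, Partially hyperbolic fixed points, *Topology* 10 (1971).
20. F. Tricomi, Integrazione di un'equazione differenziale presentatasi in elettrotecnica, *Ann. Scuola Norm. Sup. Pisa* 2 (1933).
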